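# Simplifying Observation Models in POMDP Planning with Guarantees Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning with a cheap substitute for an expensive observation model raises the question of how accurate the substitute must be. Without mixing assumptions, existing guarantees need an error that decreases polynomially with the horizon $H$. We prove that an inverse polylogarithmic error suffices. Consider a POMDP with $n$ states, or with continuous states whose transitions are mixtures of $n$ fixed components, and an observable sensor with an arbitrary observation space. If the simplified likelihoods are correct up to a factor $e^{\Delta}$, then the optimal policy of the simplified model loses $O(\Delta\log^{n+1}H)$ reward per step in the original one. The exponent cannot be reduced below $n-7$. The guarantee relies on using the simplified model for inference as well: replanning with it from exact beliefs can lose all reward already at $\Delta=5/H$. For a fixed number of states, we deduce that polylogarithmically many observation symbols suffice for near-optimal control, and that the discounted value can be approximated in time polynomial in $\log H$.

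## 1 Introduction

Partially observable Markov decision processes (POMDPs) describe agents that act on noisy measurements. When the measurements are high dimensional, evaluating the observation model can dominate the cost of planning, and it is natural to replace it with a simpler one.

Lev-Yehudi, Barenboim and Indelman (2024) gave formal guarantees for this replacement. They also asked how accurate an observation model has to be for a prescribed level of performance. Their bound sums total variation errors along the trajectory, so a uniform error $\Delta$ costs up to order $H\Delta$ in reward per step. For relative errors in the likelihoods, Pinsker's inequality improves this to $\sqrt H\Delta$.

For arbitrary policies, $\sqrt H$ is unavoidable. A policy can count symbols, detect a change of order $H^{-1/2}$ in the sensor, and react in any way it likes. In fully observed problems this difficulty disappears, because optimal discounted policies need no memory. Optimal POMDP policies do need memory.

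We show that they are nevertheless exponentially less sensitive. Relative errors accumulate in proportion to the distance travelled by the value-to-go. Optimality keeps the value-to-go close to one of polylogarithmically many numbers, where "close" is measured by its own step size. Such a process cannot perform a long random walk with small steps.

### 1.1 Contribution

- We bound the loss from planning with a simplified model by $O(\Delta\log^{n+1}H)$ per step (Theorem 2). The dynamics may have absorbing failures and arbitrarily slow time scales. The bound does not depend on the number of actions or on the observation space.
- We prove that the exponent is optimal up to an additive constant, for every planner (Theorem 3). The required accuracy is therefore $(\log H)^{-n\pm O(1)}$.
- We show that simplified replanning combined with exact inference requires accuracy of order $1/H$, even with four states (Proposition 1).
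- We derive bounds polylogarithmic in $H$ on the size of a simplified sensor, on the data needed to learn one, and on the time needed to approximate the optimal value (Corollaries 2 and 3).

### 1.2 Related Work

**Planning with inexact models.** The bound of Lev-Yehudi et al. (2024) is a state-dependent form of the simulation lemma (Kearns and Singh 2002), whose horizon dependence is unavoidable for additive errors (Lobel and Parr 2024). Pariente and Indelman (2026) extend it to risk-averse objectives. Kara and Yüksel (2020) study robustness to incorrect models at a fixed discount factor. Kraske et al. (2026) compute how much observation error a given finite-state controller tolerates. Lee et al. (2023) learn POMDPs from state labels with a sample size polynomial in the horizon.

**Relative errors and long horizons.** The closest result is due to Solan (2003). For fully observed models, he shows that the normalized discounted value is Lipschitz in relative errors, with a constant $O(n)$ that is independent of the discount. Under partial observation the long-run value can be discontinuous, as the automaton of Gimbert and Oualhadj (2010) shows. Chatterjee, Saona and Ziliotto (2022) obtain a qualitative, one-sided continuity property. To our knowledge, Theorem 2 is the first subpolynomial bound for POMDPs that is uniform over the dynamics. Logarithmic or absent dependence on the length of a process also appears in horizon-free learning of MDPs (Li, Wang and Yang 2021) and in the coin problem for bounded-width branching programs (Brody and Verbin 2010). Here the agent's memory is unbounded and the state is hidden.

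**Observable POMDPs.** Observability was introduced by Even-Dar, Kakade and Mansour (2007) to study filtering with an inexact model. Golowich, Moitra and Rohatgi (2022) proved that it implies exponential forgetting of the prior and quasipolynomial-time planning; see also Dobson, Jog and Shiu (2026). We use forgetting as one ingredient. It controls beliefs, but it does not stop errors in value from accumulating.

## 2 Preliminaries

A POMDP is a tuple $\mathbf P=\langle\mathcal X,\mathcal A,\mathcal Z,p_T,p_Z,r,\gamma,L,b_0\rangle$. The state and observation spaces are standard Borel, and $\mathcal A$ is finite. The observation model $p_Z(z\mid x)$ is a density with respect to a $\sigma$-finite measure $dz$. The reward satisfies $r(x,a)\in[0,1]$. The models and the reward do not depend on time.

At step $t=0,\dots,L-1$ the agent observes $z_t\sim p_Z(\cdot\mid x_t)$, chooses $a_t$, and earns $r(x_t,a_t)$, which it does not see. The state then moves to $x_{t+1}\sim p_T(\cdot\mid x_t,a_t)$. The history before step $t$ is $h_t=(z_0,a_0,\dots,z_{t-1},a_{t-1})$, and a policy chooses $a_t$ from $(h_t,z_t)$.

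We allow $\gamma\in(0,1]$ and $L\le\infty$, provided that the effective horizon $H\triangleq\sum_{t<L}\gamma^t$ is finite. Write $\eta\triangleq1/H$. Then
$$1-\gamma\le\eta,\qquad \sum_{t<L}(t+1)\gamma^t\le H^2. \tag{1}$$
Values are normalized to lie in $[0,1]$:
$$V_{\mathbf P}^\pi\triangleq\eta\,\mathbb E_{\mathbf P}^\pi\sum_{t<L}\gamma^tr(x_t,a_t),\qquad V_{\mathbf P}^*\triangleq\sup_\pi V_{\mathbf P}^\pi.$$
Dynamic programming on beliefs gives a deterministic optimal policy. Throughout, optimal policies are taken to be deterministic.

## 3 Methodology

### 3.1 Problem Formulation

The simplified POMDP $\mathbf Q$ replaces $p_Z$ by $q_Z$. It may also replace $p_T$ by $q_T$. The agent computes an optimal policy of $\mathbf Q$ and executes it in $\mathbf P$. Thus it both plans and updates its belief with the simplified model, and it never evaluates $p_Z$.

We use three conditions. The first is assumed throughout.

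**i. Finitely many modes.** There are probability measures $\mu_1,\dots,\mu_n$ on $\mathcal X$, with $n\ge2$, such that
$$b_0=\sum_i b_0(i)\mu_i,\qquad p_T(\cdot\mid x,a)=\sum_ip_T(i\mid x,a)\,\mu_i,$$
and likewise for $q_T$. The index $i_t$ of the component that generates $x_t$ is called the *mode*. A POMDP with $n$ states is the case where the $\mu_i$ are point masses.

**ii. Observability.** Put $q_Z(z\mid i)=\int q_Z(z\mid x)\mu_i(dx)$. For $\sigma\in(0,1]$, the model $\mathbf Q$ is *$\sigma$-observable* if
$$\int\Big|\sum_iu(i)\,q_Z(z\mid i)\Big|\,dz\ge\sigma\|u\|_1\quad\text{whenever }\sum_iu(i)=0.$$
The definition for $\mathbf P$ is the same.

**iii. Relative accuracy.** The models are *$\Delta$-close* if, pointwise,
$$e^{-\Delta}q_Z\le p_Z\le e^{\Delta}q_Z,\qquad e^{-\Delta}q_T(i\mid x,a)\le p_T(i\mid x,a)\le e^{\Delta}q_T(i\mid x,a).$$
Close models have the same null sets of finite trajectories. Corollary 1 relaxes this condition in the tails.

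We abbreviate $\ell\triangleq\log_2(4nH)$.

### 3.2 Path Length Bound for the Simplified Model

Fix a deterministic policy $\pi$. Let $b_t$ and $\beta_t$ be the conditional laws of $i_t$ given $h_t$ in $\mathbf P$ and in $\mathbf Q$, respectively. Let $\alpha_t(i)\in[0,1]$ be the expectation of $\eta\sum_{t\le s<L}\gamma^{s-t}r(x_s,a_s)$ when the continuation of $\pi$ after $h_t$ is run in $\mathbf Q$ from mode $i$. Define
$$M_t\triangleq\alpha_t(i_t),\qquad v_t\triangleq\sum_i\beta_t(i)\alpha_t(i),\qquad d_t\triangleq\sum_i\beta_t(i)\,|\alpha_t(i)-v_t|.$$
Here $M_t$ is the simplified value-to-go given the hidden mode, $v_t$ is the agent's estimate of it, and $d_t$ measures the uncertainty of that estimate. The *path length* of $\pi$ is
$$W^\pi\triangleq\sum_{t<L}\gamma^t\,\mathbb E_{\mathbf P}|M_{t+1}-M_t|.$$

**Lemma 1.** *If the models are $\Delta$-close, every deterministic policy satisfies*
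$$|V^\pi_{\mathbf P}-V^\pi_{\mathbf Q}|\le(e^{2\Delta}-1)(1+W^\pi).$$

All proofs are in the appendix.

### 3.3 Path Length of an Optimal Policy

Up to a drift of $\eta$ per step, $M_t$ is a bounded martingale in $\mathbf Q$. Such a process can have path length of order $\sqrt H$. The next lemma, which is the only place where optimality enters the bound on $W^\pi$, is what rules this out.

**Lemma 2 (Anchors).** *There are at most $n^2\ell^{n-1}$ deterministic sequences $(s_{c,t})_t$ in $[0,1]$, with $|s_{c,t+1}-s_{c,t}|\le\eta$, such that every optimal policy of $\mathbf Q$ satisfies*
$$\min_c|v_t-s_{c,t}|\le d_t+\eta\quad\text{almost surely.}$$

Observability forces the next step of the pair $(M_t,v_t)$ to have expected size at least $\sigma d_t$. Small steps are therefore possible only near an anchor. To use this fact when the data come from $\mathbf P$, we need the simplified belief to stay accurate in a relative sense.

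**Lemma 3 (Relative Accuracy of the Filter).** *Let both models be $\sigma$-observable and $\Delta$-close. Put $m=\lceil2\sigma^{-2}\ln(29nH^2)\rceil$, and assume $6m\Delta\le1$. For every deterministic policy there are nonnegative vectors $e_t$, determined by $h_t$, such that coordinatewise*
$$|b_t-\beta_t|\le(e^{4m\Delta}-1)\beta_t+e_t,\qquad\text{and}\qquad\sum_{t<L}\gamma^t\,\mathbb E_{\mathbf P}\|e_t\|_1\le1.$$

**Theorem 1.** *Let both models be $\sigma$-observable and $\Delta$-close, with $\Delta\le\sigma^3/(1536\,n^2\ell^{n+1})$. Then every optimal policy $\pi$ of $\mathbf Q$ has*
$$W^\pi\le176\,n^2\ell^n/\sigma.$$

## 4 Performance Guarantees

Combining Lemma 1 and Theorem 1 gives the main result. Set
$$K\triangleq2^{14}\,n^2\sigma^{-3}\log_2^{\,n+1}(4nH).$$

**Theorem 2 (Polylogarithmic Simulation Lemma).** *Let $\mathbf P$ and $\mathbf Q$ be $\Delta$-close, and let at least one of them be $\sigma$-observable. Then every optimal policy $\pi$ of $\mathbf Q$ satisfies*
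$$|V^\pi_{\mathbf P}-V^*_{\mathbf Q}|\le K\Delta,\qquad|V^*_{\mathbf P}-V^*_{\mathbf Q}|\le K\Delta,\qquad V^*_{\mathbf P}-V^\pi_{\mathbf P}\le2K\Delta.$$

Continuous sensors are seldom relatively accurate in their far tails. For a threshold $\Delta\ge0$, define the part of the error that exceeds it:
$$\delta(\Delta)\triangleq\max_i\iint\operatorname{dist}\!\Big(p_Z(z\mid x),\ \big[e^{-\Delta}q_Z(z\mid x),\,e^{\Delta}q_Z(z\mid x)\big]\Big)\,dz\,\mu_i(dx).$$

**Corollary 1.** *Let $q_T=p_T$, let $\mathbf Q$ be $\sigma$-observable, and let $\pi$ be optimal in $\mathbf Q$. For any $p_Z$ and every $\Delta\ge0$,*
$$|V^*_{\mathbf P}-V^*_{\mathbf Q}|\le K\Delta+H\delta(\Delta),\qquad V^*_{\mathbf P}-V^\pi_{\mathbf P}\le2K\Delta+2H\delta(\Delta).$$

The choice $\Delta=0$ recovers the uniform total variation bound. As another example, take Gaussian sensors with identity covariance, in any dimension, whose means differ by at most $\epsilon$ in norm. The log-likelihood ratio is Gaussian, so $\Delta=\epsilon^2/2+2\epsilon\sqrt{\ln H}$ gives $\delta(\Delta)\le2/H^2$. Inverse polylogarithmic accuracy of the means is thus enough.

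We next ask how small the simplified model can be, and how much data it needs.

**Corollary 2.** *Let $\mathbf P$ have $n$ states and be $\sigma$-observable, and let $\varepsilon\in(0,1)$.*

*(a) There is a partition of $\mathcal Z$ into $\big(O(K\varepsilon^{-1}\log\frac{nH}{\sigma\varepsilon})\big)^n$ cells such that some policy that reads only the cell of each observation is $\varepsilon$-optimal. The partition does not depend on the transitions or the reward.*

*(b) Suppose $p_T$ is known, $\mathcal Z$ is finite, and all nonzero observation probabilities are at least $p_{\min}$. Let $q_Z$ be the empirical model built from $O\big(K^2\varepsilon^{-2}p_{\min}^{-1}\log\frac{n}{p_{\min}\delta}\big)$ independent observations per state. With probability at least $1-\delta$, every optimal policy of $\mathbf Q$ is $\varepsilon$-optimal in $\mathbf P$.*

Theorem 2 also applies to the error caused by discretizing beliefs. The usual analysis of belief grids needs a resolution polynomial in $1/H$. The resulting running time is exponential in the bit length of $\gamma$, even for fixed $n$.

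**Corollary 3.** *Fix $n$. Given $\varepsilon$, $\sigma$, and a $\sigma$-observable POMDP with $n$ states, finite $\mathcal Z$, $L=\infty$ and rational data, one can compute $V^*_{\mathbf P}$ within $\varepsilon$ in time polynomial in $1/\varepsilon$, $1/\sigma$ and the input length, with $\gamma$ written in binary.*

## 5 Tightness

### 5.1 The Exponent

In contrast to the fully observed case, the dependence on $H$ cannot be removed, and its exponent must grow like $n$.

**Theorem 3.** *For every $n\ge8$ there is $C_n$ such that the following holds for all $\gamma,L$ with $H$ sufficiently large. There are two $\frac15$-observable POMDPs with $n$ states that differ only in their observation models and are $\Delta$-close with*
$$\Delta\le C_n\Big(\frac{\ln\ln H}{\ln H}\Big)^{n-7}.$$
*Their optimal values differ by at least $\frac14$, and no policy, even a randomized one, is $\frac1{10}$-optimal in both.*

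The construction stores a counter in the exponents of the probabilities of rare hidden states. Those states force the agent to report the counter honestly. The counter then amplifies a small change in the quality of the sensor.

### 5.2 Replanning from Exact Beliefs

In the setting of Lev-Yehudi et al. (2024), each planning session uses $q_Z$ but starts from a belief computed with $p_Z$. Define the *replanning agent* as follows. After every observation it computes the exact posterior in $\mathbf P$, and it plays an action with the largest optimal action value in $\mathbf Q$ at that posterior.

**Proposition 1.** *Let $L=\infty$ and $H\ge20$. There are two $\frac12$-observable POMDPs with four states, differing only in their observation models and $(5/H)$-close, such that $V^*_{\mathbf P}\ge0.7$ and the replanning agent has value $0$.*

The agent keeps postponing a decision because it expects the next observation to be slightly better, much like the naive agent of O'Donoghue and Rabin (1999). This is consistent with the bounds of Lev-Yehudi et al., which concern a fixed policy within one session. It shows that adding exact inference can change the required accuracy from inverse polylogarithmic to $1/H$.

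### 5.3 The Assumptions

**Proposition 2.** *Each of conditions i–iii is needed for a polylogarithmic bound. For large $H$:*

*(a) With $O(\sqrt H)$ states, the conclusion of Theorem 3 holds with $\Delta=O(H^{-1/2})$.*

*(b) Without a lower bound on $\sigma$, there are two $O(H^{-1/2})$-close POMDPs with two states that have no common $\frac13$-optimal policy.*

*(c) There are two $\frac12$-observable POMDPs with three states, whose only difference is a total variation error of $O(1/H)$ in the sensor, and whose optimal values differ by at least $\frac12$.*

## 6 Conclusion

For observable POMDPs with $n$ modes, a simplified observation model needs relative accuracy $(\log H)^{-n\pm O(1)}$, provided it is used consistently for planning and inference. The results describe worst-case growth in the horizon. Our constants are large, and the bound improves on $\sqrt H$ only when $H$ is very large compared with $n$. Time-dependent models remain open. So does the computation of a near-optimal policy, in addition to the value, in time polylogarithmic in $H$.

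## Appendix: Proofs

### A.1 Lemma 1

Let $Y_t=\eta r(x_t,a_t)+\gamma M_{t+1}-M_t$. The Bellman equation of $\pi$ gives $\mathbb E_{\mathbf Q}[Y_t\mid h_t,i_t]=0$. By (1),
$$|Y_t-(M_{t+1}-M_t)|=|\eta r(x_t,a_t)-(1-\gamma)M_{t+1}|\le\eta. \tag{2}$$
The sum $\sum_t\gamma^tY_t$ telescopes, and $\mathbb E_{\mathbf P}M_0=V_{\mathbf Q}^\pi$. Hence $V^\pi_{\mathbf P}-V^\pi_{\mathbf Q}=\sum_t\gamma^t\mathbb E_{\mathbf P}Y_t$.

Given $(h_t,i_t)$, the variable $Y_t$ is a function of $(x_t,z_t,i_{t+1})$. The two conditional laws of this triple have a density ratio in $[e^{-2\Delta},e^{2\Delta}]$. Therefore
$$\big|\mathbb E_{\mathbf P}[Y_t\mid h_t,i_t]\big|\le(e^{2\Delta}-1)\,\mathbb E_{\mathbf P}\big[|Y_t|\mid h_t,i_t\big].$$
Apply (2) and sum over $t$. ∎

### A.2 Lemma 2

Let $U_t(b)$ be the optimal normalized value-to-go in $\mathbf Q$ at time $t$, when the mode has law $b$. Since the model does not depend on time, $U_t$ and $U_{t+1}$ concern the same problem except for one extra final step. Thus $0\le U_t-U_{t+1}\le\eta$.

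The continuation of $\pi$ after $h_t$ can be run from any belief, so
$$U_t(b)\ge\sum_ib(i)\alpha_t(i)\quad\text{for all }b. \tag{3}$$
Moreover $v_t=U_t(\beta_t)$ almost surely. Otherwise, switching to an optimal continuation at time $t$ would improve $\pi$.

Define the *type* of $b$ as the vector with coordinates
$$\min\{\lfloor\log_2(1/b(i))\rfloor,\ \lceil\log_2(nH)\rceil\}.$$
Each coordinate takes at most $\ell$ values. Some $i$ has $b(i)\ge1/n$, and that coordinate takes at most $1+\log_2n\le n$ values. So there are at most $n^2\ell^{n-1}$ types. If $b$ and $b'$ have the same type, then $b'(i)\le2b(i)+\eta/n$ for every $i$.

Let $s_{c,t}$ be the infimum of $U_t$ over beliefs of type $c$. Then $|s_{c,t+1}-s_{c,t}|\le\eta$. Suppose $\beta_t$ has type $c$, so that $v_t\ge s_{c,t}$. For any $b$ of type $c$, (3) gives
$$v_t-U_t(b)\le\sum_ib(i)\,(v_t-\alpha_t(i))_+\le2\sum_i\beta_t(i)\,(v_t-\alpha_t(i))_++\eta=d_t+\eta.$$
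The last equality holds because $v_t-\alpha_t$ has mean zero under $\beta_t$. Taking the supremum over such $b$ completes the proof. ∎

### A.3 Lemma 3

Put $\zeta=n(1-\sigma^2)^{m/2}\le1/(29H^2)$.

**Step 1: forgetting the prior.** Consider a $\sigma$-observable model and a deterministic policy. Let $f_m$ and $f'_m$ be the beliefs over modes after $m$ steps, computed from a prior $b$ and from the uniform prior. We claim that if $i_0\sim b$, then
$$\mathbb E\|f_m-f'_m\|_1\le\zeta. \tag{4}$$
Exponential forgetting of this kind is due to Golowich et al. (2022). We include a proof that covers our general spaces.

For a finitely valued random variable $\xi$ with distribution function $F$, let
$$\Gamma(\xi)=\int_{\mathbb R}\chi(F(y))\,dy,\qquad\chi(s)=\sqrt{s(1-s)}.$$
If $\xi'$ is an independent copy of $\xi$, then
$$\mathbb E|\xi-\mathbb E\xi|\le\mathbb E|\xi-\xi'|=2\int F(1-F)\,dy\le\Gamma(\xi). \tag{5}$$
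The function $\chi$ is concave and vanishes at $0$ and $1$, so $\chi(s)=\int_0^1\min\{(1-\tau)s,\tau(1-s)\}\,|\chi''(\tau)|\,d\tau$. Since $F$ is monotone, it follows that
$$\Gamma(\xi)=\int_0^1\min_c\mathbb E\big[(1-\tau)(c-\xi)_++\tau(\xi-c)_+\big]\,|\chi''(\tau)|\,d\tau.$$
By Jensen's inequality, replacing $\xi$ by a conditional expectation cannot increase $\Gamma$.

Now run the process from the uniform prior. Let $\xi_0=n\,b(i_0)$ and $\xi_t=\mathbb E[\xi_0\mid h_t,i_t]$. Let $\Gamma_t$ be $\Gamma$ evaluated at the conditional law of $\xi_t$ given $h_t$. Then $\Gamma_0\le n/2$.

Fix $h_t$ and $y$ such that $F=\Pr(\xi_t\le y\mid h_t)\in(0,1)$. Conditioning on $\{\xi_t\le y\}$ and on its complement gives two laws of $i_t$ with disjoint supports. By observability, the corresponding densities $g,g'$ of $z_t$ have total variation distance at least $\sigma$. Hence $\int\sqrt{gg'}\,dz\le\sqrt{1-\sigma^2}$, and Bayes' rule gives
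$$\mathbb E\big[\chi\big(\Pr(\xi_t\le y\mid h_{t+1})\big)\mid h_t\big]=\chi(F)\int\sqrt{gg'}\,dz\le\sqrt{1-\sigma^2}\,\chi(F).$$
By the Markov property, $\xi_{t+1}=\mathbb E[\xi_t\mid h_{t+1},i_{t+1}]$. Integrating over $y$ and using the monotonicity of $\Gamma$, we obtain $\mathbb E\Gamma_{t+1}\le\sqrt{1-\sigma^2}\,\mathbb E\Gamma_t$.

Finally, $\bar\xi=\mathbb E[\xi_m\mid h_m]$ is the likelihood ratio of $h_m$ between the two priors, and $f_m(i)=f'_m(i)\,\xi_m(h_m,i)/\bar\xi$. The left side of (4) therefore equals $\mathbb E|\xi_m-\bar\xi|$ under the uniform prior. By (5), this is at most $\mathbb E\Gamma_m\le\zeta$.

**Step 2: comparing the two filters.** The unnormalized filter of $\mathbf P$ multiplies by the matrix
$$T^{\mathbf P}_{z,a}(i,i')=\int p_Z(z\mid x)\,p_T(i'\mid x,a)\,\mu_i(dx).$$
Its entries are within a factor $e^{2\Delta}$ of those of $T^{\mathbf Q}_{z,a}$.

For $t>m$, let $\tilde b_t$ and $\tilde\beta_t$ be the filters of $\mathbf P$ and $\mathbf Q$ restarted from the uniform prior at time $t-m$. For $t\le m$, let $\tilde b_t=b_t$ and $\tilde\beta_t=\beta_t$. With $\lambda=e^{4m\Delta}\le2$, in both cases
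$$\lambda^{-1}\tilde\beta_t\le\tilde b_t\le\lambda\tilde\beta_t. \tag{6}$$
Applying (4) conditionally on $h_{t-m}$ gives $\mathbb E_{\mathbf P}\|b_t-\tilde b_t\|_1\le\zeta$. Define
$$g_t=\min\{1,2\|\beta_t-\tilde\beta_t\|_1\},\qquad o_t=\|(b_t-2\beta_t)_+\|_1.$$
From (6) and $o_t\le1$ we get $o_t\le\|b_t-\tilde b_t\|_1+g_t$.

For $t>m$, use $b_{t-m}\le2\beta_{t-m}+(b_{t-m}-2\beta_{t-m})_+$ and $g_t\le1$, and change measure over the last $m$ steps. Together with (4) for $\mathbf Q$, this yields
$$\mathbb E_{\mathbf P}[g_t\mid h_{t-m}]\le o_{t-m}+2e^{2m\Delta}\,\mathbb E_{\mathbf Q}[g_t\mid h_{t-m}]\le o_{t-m}+6\zeta.$$
Thus $\mathbb E_{\mathbf P}g_t\le\mathbb E_{\mathbf P}g_{t-m}+7\zeta$. Since $g_t=0$ for $t\le m$, we have $\mathbb E_{\mathbf P}g_t\le7t\zeta$.

Take $e_t=|b_t-\tilde b_t|+2|\beta_t-\tilde\beta_t|$. By (6) and the triangle inequality, $|b_t-\beta_t|\le(\lambda-1)\beta_t+e_t$. Also $e_0=0$ and $\|\beta_t-\tilde\beta_t\|_1\le2g_t$, so $\mathbb E_{\mathbf P}\|e_t\|_1\le29t\zeta$. By (1), the discounted sum is at most $29H^2\zeta\le1$. ∎

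### A.4 Theorem 1

Put $\Lambda=n^2\ell^n$, and let
$$G_t=|M_{t+1}-M_t|+|v_{t+1}-v_t|,\qquad\bar G_t=\mathbb E_{\mathbf Q}[G_t\mid h_t].$$

**Step 1: drift and step size in $\mathbf Q$.** By (2) and $v_t=\mathbb E_{\mathbf Q}[M_t\mid h_t]$,
$$\big|\mathbb E_{\mathbf Q}[M_{t+1}-M_t\mid h_t,i_t]\big|\le\eta,\qquad\big|\mathbb E_{\mathbf Q}[v_{t+1}-v_t\mid h_t]\big|\le\eta. \tag{7}$$
The vector $u(i)=\beta_t(i)(\alpha_t(i)-v_t)$ sums to zero and has norm $d_t$. Observability gives
$$\sigma d_t\le\int\Big|\sum_iu(i)q_Z(z\mid i)\Big|dz=\mathbb E_{\mathbf Q}\Big[\big|\mathbb E_{\mathbf Q}[M_t-v_t\mid h_{t+1}]\big|\;\Big|\;h_t\Big].$$
The inner conditional expectation equals $(v_{t+1}-v_t)-\mathbb E_{\mathbf Q}[M_{t+1}-M_t\mid h_{t+1}]$. Hence
$$\sigma d_t\le\bar G_t. \tag{8}$$

**Step 2: a convex potential.** We bound the movement near the anchors in the manner of a martingale local time argument. Let
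$$\varphi(y)=(|y|+\eta)\ln(1+|y|/\eta)-|y|,\qquad\text{so that}\qquad\varphi''(y)=\frac1{|y|+\eta}.$$
On $[-1,1]$ we have $0\le\varphi\le\ell$ and $|\varphi'|\le\ln(1+H)\le\ell$. Define $\Phi_t(y)=\sum_c\varphi(y-s_{c,t})$. By Lemma 2, on $[0,1]$,
$$0\le\Phi_t\le\Lambda,\qquad|\Phi_t'|\le\Lambda,\qquad|\Phi_{t+1}-\Phi_t|\le\Lambda\eta.$$
Our potential is $\Psi_t=\Phi_t(M_t)+\Phi_t(v_t)\in[0,2\Lambda]$.

Let $s$ be the anchor at time $t$ that is nearest to $v_t$. It is determined by $h_t$. Set
$$R_t=\sum_{N\in\{M,v\}}\frac{(N_{t+1}-N_t)^2}{2\,(|N_t-s|+|N_{t+1}-N_t|+\eta)},$$
$$F_t=\sum_{N\in\{M,v\}}\Phi_t'(N_t)(N_{t+1}-N_t)+R_t-\frac{\sigma}{16}G_t.$$
Apply Taylor's theorem to the summand of $\Phi_t$ centred at $s$, and convexity to the other summands. This gives the pathwise inequality
$$\Psi_{t+1}-\Psi_t\ge F_t+\frac\sigma{16}G_t-2\Lambda\eta. \tag{9}$$
Since $R_t\le G_t/2$, we also have $|F_t|\le2\Lambda G_t\le4\Lambda$.

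Lemma 2 gives $|v_t-s|\le d_t+\eta$, and so $\mathbb E_{\mathbf Q}[|M_t-s|\mid h_t]\le2d_t+\eta$. By the Cauchy–Schwarz inequality and (8),
$$\bar G_t^2\le\mathbb E_{\mathbf Q}[R_t\mid h_t]\cdot2\,(3d_t+\bar G_t+4\eta)\le\mathbb E_{\mathbf Q}[R_t\mid h_t]\cdot\frac8\sigma(\bar G_t+\eta).$$
Thus $\mathbb E_{\mathbf Q}[R_t\mid h_t]\ge\frac\sigma8(\bar G_t-\eta)$. Combined with (7), this shows
$$\mathbb E_{\mathbf Q}[F_t\mid h_t]\ge\frac\sigma{16}\bar G_t-3\Lambda\eta. \tag{10}$$

**Step 3: passing to $\mathbf P$.** The integer $m$ of Lemma 3 satisfies $m\le4\ell/\sigma^2$. The assumption on $\Delta$ therefore gives $12m\Delta\le\sigma/(32\Lambda)$, and Lemma 3 applies.

Given $h_t$, both $F_t$ and $G_t$ are functions of $(i_t,z_t,i_{t+1})$. This triple has density $b_t(i)T^{\mathbf P}_{z,a}(i,i')$ in $\mathbf P$ and $\beta_t(i)T^{\mathbf Q}_{z,a}(i,i')$ in $\mathbf Q$, where $a=\pi(h_t,z)$. By Lemma 3,
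$$|b_tT^{\mathbf P}-\beta_tT^{\mathbf Q}|\le|b_t-\beta_t|\,T^{\mathbf P}+\beta_t|T^{\mathbf P}-T^{\mathbf Q}|\le\vartheta\,\beta_tT^{\mathbf Q}+e_tT^{\mathbf P},$$
where $\vartheta=e^{(4m+2)\Delta}-1\le12m\Delta\le\sigma/(32\Lambda)$. Using the two bounds on $|F_t|$ and then (10),
$$\mathbb E_{\mathbf P}[F_t\mid h_t]\ge\mathbb E_{\mathbf Q}[F_t\mid h_t]-2\Lambda\vartheta\bar G_t-4\Lambda\|e_t\|_1\ge-3\Lambda\eta-4\Lambda\|e_t\|_1.$$
Substituting in (9) gives
$$\frac\sigma{16}\mathbb E_{\mathbf P}G_t\le\mathbb E_{\mathbf P}[\Psi_{t+1}-\Psi_t]+5\Lambda\eta+4\Lambda\,\mathbb E_{\mathbf P}\|e_t\|_1.$$
Multiply by $\gamma^t$ and sum. By summation by parts, the first term contributes at most $\sup\Psi\le2\Lambda$. The other two contribute at most $5\Lambda$ and $4\Lambda$. Hence $W^\pi\le\sum_t\gamma^t\mathbb E_{\mathbf P}G_t\le176\Lambda/\sigma$. ∎

### A.5 Theorem 2

There is nothing to prove if $K\Delta\ge1$. Otherwise $\Delta\le\sigma/4$, and for every mode
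$$\|p_Z(\cdot\mid i)-q_Z(\cdot\mid i)\|_1\le e^\Delta-1\le\sigma/2.$$
Both models are thus $\sigma/2$-observable. Since $8\cdot1536\le2^{14}$, Theorem 1 applies with $\sigma/2$. Lemma 1 gives
$$|V^\pi_{\mathbf P}-V^*_{\mathbf Q}|\le3\Delta\,(1+352\,n^2\ell^n/\sigma)\le K\Delta.$$
In particular $V^*_{\mathbf P}\ge V^*_{\mathbf Q}-K\Delta$. The hypotheses are symmetric in the two models, which gives the second inequality. The third follows from the first two. ∎

### A.6 Corollary 1

For each $x$, clip $p_Z(\cdot\mid x)$ to the band $[e^{-\Delta}q_Z,e^\Delta q_Z]$, and let $\delta_x$ be the $L^1$ size of the change. The clipped function has mass within $\delta_x$ of one. Restore unit mass by taking a convex combination with the upper or the lower edge of the band. The resulting density $p'_Z(\cdot\mid x)$ lies in the band, and its total variation distance from $p_Z(\cdot\mid x)$ is at most $\delta_x$.

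The POMDP $\mathbf P'$ with sensor $p'_Z$ is $\Delta$-close to $\mathbf Q$, so Theorem 2 applies to this pair. Under any policy, $\mathbf P$ and $\mathbf P'$ can be coupled to agree through step $t$ except with probability at most $(t+1)\delta(\Delta)$. By (1), the value of each policy differs between them by at most $H\delta(\Delta)$. Both claims follow. ∎

### A.7 Corollary 2

**(a)** Let $\nu(z)=\frac1n\sum_xp_Z(z\mid x)$, and discard the set where $\nu=0$. Take $\Delta=\varepsilon/(32K)$ and $\delta_0=\sigma\varepsilon/(8H)$. Sort each ratio $p_Z(z\mid x)/\nu(z)\in[0,n]$ into the bins $[0,\delta_0)$ and $[\delta_0e^{j\Delta},\delta_0e^{(j+1)\Delta})$, $j\ge0$. The $n$ bin indices define at most $(2+\Delta^{-1}\ln(n/\delta_0))^n$ cells.

Let $q_Z(z\mid x)$ be $\nu(z)$ times the $\nu$-average of $p_Z(\cdot\mid x)/\nu$ over the cell of $z$. Averaging stays within a bin, so $\delta(\Delta)\le\delta_0$ and
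$$\|p_Z(\cdot\mid x)-q_Z(\cdot\mid x)\|_1\le e^\Delta-1+\delta_0\le\sigma/2.$$
Hence $\mathbf Q$ is $\sigma/2$-observable. Its beliefs depend only on the observed cells, so it has an optimal policy that reads only cells. By Corollary 1, this policy loses at most $16K\Delta+2H\delta_0\le\varepsilon$ in $\mathbf P$.

**(b)** Take $\Delta=\varepsilon/(2K)$. Zero entries of $p_Z$ are estimated exactly, and there are at most $n/p_{\min}$ other entries. With $N$ samples per state, the multiplicative Chernoff bound shows that a given entry has relative error above $\Delta/2$ with probability at most $2\exp(-Np_{\min}\Delta^2/12)$. For the stated $N$, a union bound makes the models $\Delta$-close with probability at least $1-\delta$. Apply Theorem 2. ∎

### A.8 Corollary 3

First mix $b_0$ and every transition law with the uniform law, giving the latter weight $\delta_0=\varepsilon/(3H)$. By coupling and (1), this changes $V^*$ by at most $\varepsilon/3$. We work with the modified POMDP. Every belief at the start of a step now has entries at least $\delta_0/n$. Put $\tau=1/\lceil3nK/\varepsilon\rceil$ and $\kappa=\tau/3$, where $K$ may be replaced by a rational upper bound.

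We use the interpolation bound of Lovejoy (1991) on a geometric grid. Given a belief $b$, round each coordinate independently and without bias to an adjacent integer power of $1+\kappa$. Let $\lambda_b$ be the law of the resulting vector $u$. It has at most $2^n$ atoms. The channel
$$C_b(u\mid x)=\lambda_b(u)\,u(x)/b(x)$$
turns the prior $b$ into the posterior $u/\|u\|_1$.

Give the agent this extra signal at the start of every step. The resulting belief MDP has $(O(\kappa^{-1}\log(n/\delta_0)))^n$ states and rational data of polynomial length. Its value $\hat V$ is computable in polynomial time by linear programming. The agent may ignore the signal, so $\hat V\ge V^*$.

For the reverse bound, let $\mathbf P_\tau$ be the POMDP that emits, together with $z$, a conditionally independent symbol $y\in\mathcal X$ with probability $(1-\tau)/n+\tau\mathbf 1[y=x]$. It is $n\tau$-close to $\mathbf P_0$, which is $\sigma$-observable and has value $V^*$. Theorem 2 gives $V^*_{\mathbf P_\tau}\le V^*+\varepsilon/3$.

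An agent in $\mathbf P_\tau$ can simulate $C_b$. Let $f_u(x)=u(x)/b(x)-1\in[-\kappa,\kappa]$, and let $\bar f_u$ be its uniform average over $x$. On seeing $y$, draw $u$ with probability
$$\lambda_b(u)\big[1+\bar f_u+(f_u(y)-\bar f_u)/\tau\big].$$
These numbers are nonnegative because $\kappa+2\kappa/\tau\le1$. They sum to one because the rounding is unbiased. Averaging over $y$ given $x$ yields $\lambda_b(u)(1+f_u(x))=C_b(u\mid x)$. Therefore $\hat V\le V^*_{\mathbf P_\tau}\le V^*+\varepsilon/3$. ∎

### A.9 Theorem 3

**Parameters.** Let
$$k=n-7,\quad D=\Big\lfloor\frac{\ln H}{5k\ln\ln H}\Big\rfloor,\quad w=D^k-1,\quad\rho=w^4,\quad\omega=\frac{\rho^{-D}}{40w^2}.$$
For large $H$ we have $\max\{k,1000\}\le w\le(\ln H)^k$, and $1/\omega\le40w^2H^{4/5}=o(H)$.

A *level* is an integer $j\in\{0,\dots,w\}$, with base-$D$ digits $j_1,\dots,j_k$. We write $[\,\cdot\,]$ for clipping to this range. Define $\psi_j(i)=\rho^{-1-j_i}$ and $\kappa_j(i)=\rho^{j_i-D}$. Then
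$$\sum_i\psi_j(i)\le\frac1{1000w^2},\qquad\sum_i\psi_j(i)\kappa_j(i)\le\frac\omega{25}. \tag{11}$$
If $j>J$, some digit has $j_i>J_i$. For that digit,
$$\psi_J(i)\kappa_j(i)\ge40w^2\omega. \tag{12}$$

**States and sensor.** The states are:

- *start*, which is the initial state, and absorbing states *win* and *lose*;
- four *main* states $(f,c)\in\{\pm1\}\times\{0,1\}$, consisting of a flag and a bit;
- $k$ *audit* states $y_1,\dots,y_k$.

The reward is $1$ in *win* and $0$ elsewhere. Main and audit states are called *active*.

The states *start*, *win* and *lose* emit their names. A main state $(f,c)$ emits $(f,\hat c)$, where $\hat c=c$ with probability $\theta$. An audit state emits its name with probability $\frac12$, and each of the four symbols $(f,\hat c)$ with probability $\frac18$. The two POMDPs $\mathbf P_\pm$ have $\theta=\frac34(1\pm5/w)$. They are $(31/w)$-close, which is the claimed bound on $\Delta$.

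To check observability, split a signed vector as $u=u_{\rm main}+u_{\rm aud}+u_{\rm rest}$. Its image under the sensor has $\ell_1$ norm at least
$$\|u_{\rm rest}\|_1+\tfrac12\|u_{\rm aud}\|_1+\big((2\theta-1)\|u_{\rm main}\|_1-\tfrac12\|u_{\rm aud}\|_1\big)_+.$$
Using $y_+\ge y/2$, this is at least $\frac15\|u\|_1$.

**Actions and transitions.** An action $(j,\hat f,g)$ consists of a claimed level, a claimed flag and a guess of the bit. It *announces* the level $j'=[j+\hat f]$. From an active state, the following stages occur in order.

1. *Check.* A main state $(f,c)$ moves to *lose* if $\hat f\ne f$. An audit state $y_i$ moves to *lose* with probability $\kappa_j(i)$.
2. *Settle.* If the check is passed, then with probability $\omega$ the state is absorbed: in *win* with probability $j'/w$, and in *lose* otherwise.
3. *Redraw.* Otherwise the state moves to $y_i$ with probability $\psi_{j'}(i)$, and to a main state $(f',c')$ with the remaining probability. The bit $c'$ is uniform and independent. If the current state is main and $g=c$, then $f'=+1$ with probability $\frac23$. In all other cases $f'=-1$.

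From *start*, an action with $g=0$ *declines*, and leads to *win* or *lose* with equal probability. An action with $g=1$ *enters*, and leads directly to a redraw.

Let $J_t$ be the level announced at time $t-1$. Given $h_t$, and given that $x_t$ is active, $y_i$ has probability exactly $\psi_{J_t}(i)$. The bit of a main state is uniform and independent of its flag. In the analysis we let the process run forever.

**Entering is bad in $\mathbf P_-$.** For $t\ge1$, define $Y_t=1$ in *win* and $Y_t=0$ in *lose*, and
$$Y_t=\tfrac15+\tfrac{\omega}{10}[J_t+f]^2\ \text{ in }(f,c),\qquad Y_t=\tfrac15+\omega w^2\ \text{ in audit states}.$$
By (11), after a passed check the expectation of $Y_{t+1}$ is at most
$$\omega+\tfrac15+\tfrac{\omega w^2}{10}+\tfrac\omega{1000}\le\tfrac15+\omega w^2.$$
So the drift of $Y$ is at most $-\kappa_j(i)/5$ from $y_i$, and at most $\omega w^2$ from a main state.

Fix any policy, and condition on $(h_t,z_t,a_t)$. We show that the drift is nonpositive. This is clear unless $z_t$ has the form $(f,\hat c)$. For such $z_t$ there are three cases.

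- If $\hat f\ne f$, every main state moves to *lose*.
- If $j>J_t$, take $i$ as in (12). The posterior probability of $y_i$ is at least $\psi_{J_t}(i)/8$. The drift is thus at most $\omega w^2-\psi_{J_t}(i)\kappa_j(i)/40\le0$.
- Otherwise $j'\le[J_t+f]$. Given that the state is main, the guess is right with probability at most $\theta$. Hence $\mathbb Ef'\le-5/w$ and $\mathbb E[j'+f']^2\le j'^2-10j'/w+1$. Under the same conditioning,
$$\mathbb EY_{t+1}\le\frac{\omega j'}w+\frac{1-\omega}5+\frac\omega{10}\Big(j'^2-\frac{10j'}w+1\Big)+\frac\omega{1000}\le\frac15+\frac{\omega j'^2}{10}\le Y_t.$$

After entering, the probability of winning is therefore at most $\mathbb EY_1\le\frac15+\omega w^2\le\frac14$. The same bound holds for the value.

**Entering is good in $\mathbf P_+$.** Consider the policy that enters, always claims $j=J_t$, and answers the symbol $(f,\hat c)$ with $\hat f=f$ and $g=\hat c$. Keep $Y_t=1$ in *win* and $Y_t=0$ in *lose*, and now set
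$$Y_t=\tfrac45-\tfrac\omega{10}(w-[J_t+f])^2\ \text{ in }(f,c),\qquad Y_t=\tfrac45-\omega w^2\ \text{ in audit states}.$$
Condition on $h_t$ and on the state being main with flag $f$. Then $\mathbb Ef'=5/w$. With $u=w-[J_t+f]$,
$$\mathbb EY_{t+1}\ge\omega\Big(1-\frac uw\Big)+\frac45(1-\omega)-\frac\omega{10}\Big(u^2-\frac{10u}w+1\Big)-\frac\omega{1000}\ge Y_t+\frac\omega{11}.$$
From $y_i$, a passed check gives
$$\mathbb EY_{t+1}\ge\tfrac45(1-\omega)-\tfrac{\omega w^2}{10}-\tfrac\omega{1000}\ge Y_t,$$
so the drift there is at least $-\kappa_{J_t}(i)$. By (11), the drift averaged over active states is at least $0.99\,\omega/11-\omega/25>0$.

Absorption occurs at a time $T$ with $\mathbb ET\le1+1/\omega=o(H)$. The probability of winning is thus at least $\mathbb EY_1\ge\frac45-\frac1{40}$. The value is smaller than this probability by at most $\mathbb ET/H$, so it is at least $\frac34$ for large $H$.

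**Combining the bounds.** Declining has value $(H-1)/(2H)\in[0.49,0.5]$ in both models. Hence $V^*_{\mathbf P_+}\ge\frac34$ and $V^*_{\mathbf P_-}\le\frac12$. Any policy enters with the same probability $s$ in both models. It loses at least $(1-s)/4$ in $\mathbf P_+$ and at least $0.24\,s$ in $\mathbf P_-$. One of these exceeds $\frac1{10}$. ∎

### A.10 Proposition 1

The states are a bit $c$, initially uniform, and absorbing states *win* and *lose*, which the sensor reveals. Only *win* has reward $1$. The sensor reports $c$ correctly with probability $\frac34$ in $\mathbf P$ and $\frac34+\eta$ in $\mathbf Q$. Both models are $\frac12$-observable. They are $5\eta$-close because $(1-4\eta)^{-1}\le e^{5\eta}$ for $\eta\le\frac1{20}$.

The agent may guess $c$, which leads to *win* if correct and to *lose* otherwise. It may also wait, which redraws $c$ uniformly.

After each observation, the exact posterior gives the reported bit probability $\frac34$. At this posterior, the best guess has action value $\frac34\gamma$. In $\mathbf Q$, waiting has action value at least $\gamma^2(\frac34+\eta)$. This is strictly larger, since $\gamma=1-\eta$ and $(1-\eta)(1+\frac43\eta)>1$. The replanning agent therefore waits forever and earns nothing. Guessing at once earns $\frac34\gamma\ge0.7$. ∎

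### A.11 Proposition 2

**(a)** In the construction of A.9, delete the audit states. Store the announced level $J_t$ in the main state, let the sensor report it exactly, and let any claim $j\ne J_t$ lead to *lose*. Take $w=\lfloor\sqrt H/100\rfloor$ and $\omega=1/(40w^2)$. Both drift calculations for main states remain valid, and $\mathbb ET/H\le0.004+\eta$. The same conclusion follows, with $4w+7$ states and $\Delta=31/w$.

**(b)** Let $\gamma=1$. The state is a uniform bit that never changes, and the reward is $1$ when the action equals it. The sensors of $\mathbf P_\pm$ report the bit correctly with probability $\frac12\pm\epsilon$, where $\epsilon^2=5/H$. By Hoeffding's inequality, majority or minority voting gives
$$V^*_{\mathbf P_\pm}\ge1-\eta\sum_{t\ge1}e^{-2\epsilon^2t}\ge0.9.$$
Flipping the bit exchanges the two models and complements the reward. Hence $V^\pi_{\mathbf P_+}+V^\pi_{\mathbf P_-}=1$ for every $\pi$, and every policy loses at least $0.4$ in one of the models.

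**(c)** A uniform bit is redrawn at every step. The agent must name it, or it falls into a revealed absorbing state. The reward is $1$ until absorption. With an exact sensor the optimal value is $1$. If the sensor flips the bit with probability $2\eta$, the optimal value is at most $\eta\sum_{t\ge0}(1-2\eta)^t=\frac12$. ∎
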